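# Concentrated Mixtures Behave as Gaussian Mixtures down to the Optimal Spectral Scale

Claude

*Autonomous unpublished manuscript*

**Abstract.** Seddik, Louart, Tamaazousti and Couillet gave a deterministic equivalent, at a fixed spectral parameter, for the resolvent of the Gram matrix of a mixture of concentrated vectors. We prove an optimal local law for such mixtures. The class covariances may be singular and need not commute, the class means are unrestricted, and no regularity of the spectrum is assumed. Away from the origin, normalized traces are approximated with error $(p\eta)^{-1}$ at every scale $\eta\gg1/p$. Bilinear forms are approximated with relative error $(p\eta\rho)^{-1/2}$ whenever this is small, where $\rho$ is the smallest local density among the classes. Both bounds hold up to factors $p^{o(1)}$. As a consequence, any interval bounded away from $0$ and $\infty$ contains the same number of eigenvalues, up to $p^{o(1)}$, as for the Gaussian mixture with the same means and covariances.

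## 1 Introduction

Spectral clustering, ridge regression and least squares classifiers see a data set $X=[x_1,\dots,x_n]\in\mathbb R^{p\times n}$ through its Gram matrix $G=X^\top X/p$. When the $x_i$ are features computed by a deep network, their coordinates are strongly dependent. Their covariances also change from class to class and may be far from invertible. We ask how finely the spectrum of $G$ is then determined by the means and covariances of the classes.

Seddik, Louart, Tamaazousti and Couillet [SLTC20] observed that deep representations of GAN-generated images are Lipschitz images of Gaussian vectors, and are therefore concentrated. Their main theorem approximates $\mathbb E(G+zI)^{-1}$ for a mixture of such vectors, at fixed $z$, with error $O(\sqrt{\log p/p})$ in spectral norm. Gaussian mixtures had been treated in [BGC16], and Frobenius norm estimates for sample covariance resolvents were later obtained in [LC21, Cho22]. These results do not reach the scale of the eigenvalue spacing.

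Estimates at that scale are called local laws. Knowles and Yin [KY17] proved the optimal anisotropic local law for linear images of vectors with independent entries. Fan, Ma, Paquette and Wang [FMPW26] obtained the averaged law assuming only concentration of quadratic forms, and the anisotropic law under a further cumulant condition. Ma and Misiakiewicz [MM26] removed that condition, and theirs is the closest result to ours. It has since been used to prove edge universality [CL26]. These local laws concern one centered class with a nondegenerate covariance. They hold on *regular* domains, where the density has a prescribed shape and the fixed point equation is stable. For noise with independent entries, local laws are also known for variance profiles [AEK17] and, near regular edges, for means of arbitrary rank [HHB26].

We prove the local law for the mixture model itself. Compared with [MM26], the theorem allows several classes with unrelated covariances and means of any size. It also needs neither regularity nor nondegeneracy, so it applies at cusps, in small gaps and near spikes. At fixed $z$, it improves the estimate of [SLTC20] to $O(p^{-1/2})$ in Frobenius norm and corrects the low-rank term of their equivalent.

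The proof reveals the samples one at a time, and represents each hidden sample by a deterministic matrix. Cheng and Montanari [CM24] used an interpolation of this kind for ridge regression. It can be viewed as a discrete form of the method of characteristics [HL19, vSW19, MM26]. The main new ingredient is an almost conserved quantity along the interpolation, which replaces the stability analysis of the fixed point equations.

Section 2 presents the concentration hypothesis. Section 3 states the main theorem, Section 4 applies it to eigenvalues and eigenvectors, and Section 5 concludes. Complete proofs are in the appendices.

*Notation:* $\|\cdot\|$ is the Euclidean or spectral norm and $\|\cdot\|_F$ is the Frobenius norm. We set $\operatorname{Im}K=(K-K^*)/2\mathrm i$. Inequalities between Hermitian matrices refer to quadratic forms. The constants $c,C>0$ do not depend on $p$. An event has *high probability* if its complement has probability $O(p^{-b})$ for every $b$. We write $U\prec V$, or $U=O_\prec(V)$, if for every $a>0$ we have $|U|\le p^aV$ with high probability, uniformly in all deterministic parameters. Such a bound holds *on an event* if it holds after multiplying $U$ by the indicator of that event.

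## 2 Basic notions of concentration

The hypothesis of [SLTC20] implies that each sample has the following property.

**Definition 2.1** ($q$-exponential concentration). Let $q>0$. A random vector $x\in\mathbb R^p$ is $q$-exponentially concentrated if $\mathbb P(|f(x)-\mathbb Ef(x)|>t)\le Ce^{-ct^q}$ for all $t\ge0$ and all $1$-Lipschitz $f:\mathbb R^p\to\mathbb R$.

Images of a standard Gaussian vector under $O(1)$-Lipschitz maps, which model GAN-data in [SLTC20], satisfy this with $q=2$. We need only a weaker property, the moment form of the hypothesis of [FMPW26, MM26].

**Definition 2.2** (Quadratic concentration). A random vector $x\in\mathbb R^p$ with mean $m$ and covariance $\Sigma$ is quadratically concentrated if $\|\Sigma\|\le C$ and, for every fixed $r\ge2$ and every deterministic matrix $B$,
$$\big\|(x-m)^\top B(x-m)-\operatorname{tr}\Sigma B\big\|_{L^r}\le K_r\|B\|_F,\qquad K_r=p^{o(1)}.$$

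The two notions are related by the truncation argument of Adamczak [Ada15].

**Proposition 2.3.** *A $q$-exponentially concentrated vector is quadratically concentrated with $K_r=O(1)$.*

*Proof.* Linear functions give $\|\Sigma\|\le C$. Let $y=x-m$ and $f(y)=y^\top By$. We may take $B$ real symmetric with $\|B\|_F=1$. The function $\|By\|$ is $1$-Lipschitz with mean at most $C$, so $\mathbb P(\|By\|>s)\le Ce^{-cs^q}$. On $\{\|By\|\le s\}$ the function $f$ is $2s$-Lipschitz, and this restriction has a $2s$-Lipschitz extension to $\mathbb R^p$. For an independent copy $y'$ it follows that $\mathbb P(|f(y)-f(y')|>s^2)\le Ce^{-cs^q}$. Jensen's inequality concludes the proof. ∎

## 3 Main Results

### 3.1 The Mixture Model

Let $x_1,\dots,x_n\in\mathbb R^p$ be independent. Sample $i$ belongs to a deterministic class $\ell_i\in\{1,\dots,k\}$. Class $\ell$ has $n_\ell$ members, each with mean $m_\ell$ and covariance $\Sigma_\ell$. The matrix $A=\mathbb EX/\sqrt p$ has rank at most $k$.

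**Assumption 3.1.**

1. $c\le p/n\le C$ and $k\le C$.
2. The $x_i$ are quadratically concentrated, uniformly in $i$.
3. $n_\ell\ge cn$ for every $\ell$.

### 3.2 A Local Law for the Gram Matrix

Let $\zeta=E+\mathrm i\eta$ with $\eta>0$. The system
$$M=-\Big(\zeta I_p+\sum_{\ell}\frac{n_\ell}{p}g_\ell\Sigma_\ell\Big)^{-1},\qquad g_\ell=-\frac1{\zeta+\frac1p\operatorname{tr}\Sigma_\ell M}\tag{1}$$
is that of [BGC16] in different variables. It has a unique solution with all $\operatorname{Im}g_\ell>0$ (see Appendix A.1). We compare
$$\mathcal R=\begin{pmatrix}-\zeta I_p&X/\sqrt p\\X^\top/\sqrt p&-\zeta I_n\end{pmatrix}^{-1}\quad\text{with}\quad\bar{\mathcal R}=\begin{pmatrix}M^{-1}&A\\A^\top&\operatorname{diag}(1/g_{\ell_i})\end{pmatrix}^{-1}.$$
With $z=-\zeta^2$, their lower right blocks are $\zeta R(z)$ and $\zeta\bar R(z)$, where
$$R(z)=(G+zI_n)^{-1},\qquad\bar R(z)=\frac1z\Big(\operatorname{diag}(1+\delta_{\ell_i})+A^\top\bar QA\Big)^{-1},\tag{2}$$
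$$\bar Q=\frac M\zeta=\Big(\sum_\ell\frac{n_\ell}p\frac{\Sigma_\ell}{1+\delta_\ell}+zI_p\Big)^{-1},\qquad\delta_\ell=\frac1p\operatorname{tr}\Sigma_\ell\bar Q.$$
Finally, set $\rho=\rho(\zeta)=\min_\ell\operatorname{Im}g_\ell$.

**Theorem 3.2** (Local deterministic equivalent). *Let Assumption 3.1 hold and fix $\tau,\varepsilon\in(0,1)$. The following bounds are uniform over $\tau\le|\zeta|\le1/\tau$ with $\eta\ge p^{-1+\varepsilon}$, over the means, and over deterministic complex matrices $B$ and vectors $u,v$.*

*(i) With no further condition,*
$$\frac1p\operatorname{tr}B(\mathcal R-\bar{\mathcal R})\prec\frac{\|B\|}{p\eta}.$$

*(ii) If $p\eta\rho\ge p^\varepsilon$, then*
$$u^*(\mathcal R-\bar{\mathcal R})v\prec\sqrt{\frac{(u^*\operatorname{Im}\bar{\mathcal R}\,u)\,(v^*\operatorname{Im}\bar{\mathcal R}\,v)}{p\eta\rho}}.$$

*(iii) If $\eta\ge\tau$ and $K_r=O(1)$ for every $r$, then, even without item 3 of Assumption 3.1,*
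$$\big\|\operatorname{tr}B(\mathcal R-\bar{\mathcal R})\big\|_{L^r}\le C_r\frac{\|B\|_F}{\sqrt p}\qquad(r\ge2).$$
*In particular, $\|\mathbb ER(z)-\bar R(z)\|_F=O(p^{-1/2})$ for every fixed $z\notin(-\infty,0]$.*

*Sketch of proof.* We center the data and pass from $\bar{\mathcal R}$ to $\mathcal R$ by revealing one sample at a time. Each step produces a martingale increment, a small remainder, and a drift proportional to the current error. The drift passes this error on to the samples that remain hidden. With suitable weights, the Ward identity shows that the total passed on is, to first order, at most the amount received. Thus errors are not amplified. The means are restored at the end, using the fact that a bound of the relative form (ii) survives real symmetric perturbations of bounded rank and any size. Appendix A gives the full proof. ∎

By Proposition 2.3, part (iii) covers the whole setting of [SLTC20], and parts (i) and (ii) cover it when the classes have comparable sizes. The rates cannot be improved beyond factors $p^{o(1)}$, since they are already the sizes of the fluctuations for a white Wishart matrix.

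The condition in (ii) reads $\eta\gg p^{-1}$ in the bulk ($\rho\asymp1$), $\eta\gg p^{-2/3}$ at a square-root edge ($\rho\asymp\eta^{1/2}$), and $\eta\gg p^{-3/4}$ at a cusp ($\rho\asymp\eta^{1/3}$). It always holds for $\eta\gg p^{-1/2}$, because $\rho\ge c\eta$ by Lemma A.1. The usual form of the anisotropic law follows from (ii).

**Corollary 3.3.** *Under Assumption 3.1, suppose that the means vanish and that $\Sigma_j\le C\Sigma_\ell$ for all $j,\ell$. At every $\zeta$ in the range of Theorem 3.2 where $\|M(\zeta)\|\le C$, deterministic unit vectors satisfy*
$$u^*(\mathcal R-\bar{\mathcal R})v\prec\sqrt{\frac\rho{p\eta}}+\frac1{p\eta}.$$

For $k=1$, the bound $\|M\|\le C$ is part of condition (b) in the definition of a regular domain [MM26, Definition 2.2]. After rescaling the blocks, the corollary therefore contains [MM26, Theorem 2.4], without the density, stability and nondegeneracy hypotheses made there.

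**Remark 3.4.** The low-rank term in (2) differs from the one printed in [SLTC20, Theorem 3.3], and the change is necessary. Take $k=1$, $n=p$, $z=1/2$ and $x_i\sim\mathcal N(m,I_p)$ with $\|m\|^2=p$. The fixed point $\delta^*$ of that paper tends to $1$, so its equivalent is $I_n+o(1)$. However, for $u=\mathbf 1_n/\sqrt n$, formula (2) gives $u^\top\bar Ru=2/(2+p)$, and hence $u^\top\mathbb ERu\to0$. Their conclusion that only the first two moments matter is unaffected.

## 4 Application to Eigenvalues and Spectral Clustering

Let $P(J)$ be the spectral projector of $G$ on a set $J$. Its deterministic counterpart is the positive matrix-valued measure $\bar P$ defined by $\bar R(z)=\int(\lambda+z)^{-1}\bar P(d\lambda)$ (see Appendix B).

**Corollary 4.1.** *Under Assumption 3.1, let $J\subset[\tau,1/\tau]$ be an interval and let $u\in\mathbb R^n$ be a deterministic unit vector.*

*(a) The number of eigenvalues of $G$ in $J$ is $\operatorname{tr}\bar P(J)+O_\prec(1)$.*

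*(b) Suppose that $\rho(\sqrt\lambda+\mathrm i\eta)\ge c$ for all $\lambda\in J$ and $0<\eta\le1$. Then $\max_v|u^\top v|^2\prec1/p$, where $v$ ranges over the unit eigenvectors of $G$ with eigenvalue in $J$.*

*(c) Suppose that the endpoints of $J$ are at distance at least $c$ from the support of $u^\top\bar Pu$. Then $u^\top P(J)u=u^\top\bar P(J)u+O_\prec(p^{-1/2})$.*

The Gaussian mixture with the same means and covariances has the same $\bar P$. By (a), the eigenvalue histograms of the two models, which [SLTC20] compares numerically, differ by at most $p^{o(1)}$ eigenvalues in each bin inside $[\tau,1/\tau]$, whatever its width.

Now take $u$ to be a normalized class indicator. Part (b) says that a bulk eigenvector is no better aligned with a class than a random direction, up to a factor $p^{o(1)}$, however large the means are. Part (c) gives the alignment of the isolated eigenspaces used in spectral clustering.

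## 5 Conclusion

For a mixture of concentrated vectors, the first two moments determine the resolvent of the Gram matrix down to the optimal scale, whatever the shape of the spectrum. The local statements require a bounded number of classes of comparable sizes and exclude a neighborhood of the origin. They do not identify the fluctuations of individual eigenvalues. Extending the edge universality of [CL26] to mixtures is a natural next question.

## References

[Ada15] R. Adamczak. A note on the Hanson–Wright inequality for random vectors with dependencies. *Electron. Commun. Probab.* 20, 2015.

[AEK17] J. Alt, L. Erdős, T. Krüger. Local law for random Gram matrices. *Electron. J. Probab.* 22, 2017.

[BGC16] F. Benaych-Georges, R. Couillet. Spectral analysis of the Gram matrix of mixture models. *ESAIM Probab. Stat.* 20, 2016.

[Bur73] D. L. Burkholder. Distribution function inequalities for martingales. *Ann. Probab.* 1, 1973.

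[Cho22] C. Chouard. Quantitative deterministic equivalent of sample covariance matrices with a general dependence structure. arXiv:2211.13044.

[CL26] G. Chen, X. Lyu. Tracy–Widom law for sample covariance matrices under quadratic form concentration. arXiv:2610.41416.

[CM24] C. Cheng, A. Montanari. Dimension free ridge regression. *Ann. Statist.* 52, 2024.

[FMPW26] Z. Fan, R. Ma, E. Paquette, Z. Wang. Anisotropic local law for non-separable sample covariance matrices. arXiv:2602.17960.

[HHB26] C. Hu, J. Hu, Z. Bai. Local laws and edge universality for noncentral sample covariance matrices. arXiv:2608.27307.

[HL19] J. Huang, B. Landon. Rigidity and a mesoscopic central limit theorem for Dyson Brownian motion for general β and potentials. *Probab. Theory Related Fields* 175, 2019.

[HRS07] J. W. Helton, R. Rashidi Far, R. Speicher. Operator-valued semicircular elements: solving a quadratic matrix equation with positivity constraints. *Int. Math. Res. Not.*, 2007.

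[KY17] A. Knowles, J. Yin. Anisotropic local laws for random matrices. *Probab. Theory Related Fields* 169, 2017.

[LC21] C. Louart, R. Couillet. Spectral properties of sample covariance matrices arising from random matrices with independent non identically distributed columns. Preprint, 2021.

[MM26] R. Ma, T. Misiakiewicz. The anisotropic local law for sample covariance matrices under quadratic-form concentration. arXiv:2609.09440.

[SLTC20] M. E. A. Seddik, C. Louart, M. Tamaazousti, R. Couillet. Random matrix theory proves that deep learning representations of GAN-data behave as Gaussian mixtures. arXiv:2001.08370.

[Tro12] J. A. Tropp. User-friendly tail bounds for sums of random matrices. *Found. Comput. Math.* 12, 2012.

[vSW19] P. von Soosten, S. Warzel. Random characteristics for Wigner matrices. *Electron. Commun. Probab.* 24, 2019.

## A Proof of Theorem 3.2

### A.1 Setting of the proof

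We work in $\mathbb C^p\oplus\mathbb C^n$. Let $\Pi$ project onto the first summand, and let $e_1,\dots,e_n$ be the basis of the second. Vectors and matrices on $\mathbb C^p$ are extended by zero. Put
$$\xi_i=(x_i-m_{\ell_i})/\sqrt p,\qquad S_\ell=\Sigma_\ell/p.$$
Throughout, $\tau\le|\zeta|\le1/\tau$ and $p\eta\ge1$.

**Damping.** We allow an auxiliary term $D=\sum_\ell s_\ell\Sigma_\ell$ with $s\in[0,s_0]^k$. The constant $s_0$ is small, and in particular $\|D\|\le1$. Define
$$M=-\Big(\zeta I_p+\mathrm iD+\sum_\ell n_\ell g_\ell S_\ell\Big)^{-1},\qquad d_\ell=\operatorname{tr}S_\ell M,\qquad g_\ell=-\frac1{\zeta+d_\ell},$$
and $\mathcal M=M\oplus\operatorname{diag}(g_{\ell_i})$. For $s=0$ this is (1). Note that
$$\rho_\ell:=\operatorname{Im}g_\ell=|g_\ell|^2(\eta+\operatorname{Im}d_\ell).\tag{3}$$

Existence and uniqueness follow from [HRS07, Theorem 2.1]: if a linear map $\mathcal S$ preserves positive semidefiniteness and $\operatorname{Im}Z>0$, then $-\mathcal M^{-1}=Z+\mathcal S[\mathcal M]$ has exactly one solution with $\operatorname{Im}\mathcal M>0$, and fixed point iteration converges to it. We apply this with
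$$Z=\zeta I+\mathrm iD,\qquad\mathcal S[K]=\sum_i\big((e_i^\top Ke_i)S_{\ell_i}+\operatorname{tr}(S_{\ell_i}K)e_ie_i^\top\big).$$
The iterates are holomorphic and locally bounded in $Z$, so the solution is holomorphic in $Z$.

**Order of the samples.** List each class in any deterministic order, give the $j$-th member of class $\ell$ the key $j/n_\ell$, and relabel the samples by increasing key. The first $t$ samples then include $tn_\ell/n+O(1)$ members of class $\ell$. Write $\mathbb E_t$ for expectation given $\xi_1,\dots,\xi_t$.

**Interpolation.** For $0\le t\le n$, let $\mathcal G_t=L_t^{-1}$, where
$$L_t=-\zeta I-\mathrm iD+\sum_{i\le t}(\xi_ie_i^\top+e_i\xi_i^\top)-\sum_{i>t}\big(g_{\ell_i}S_{\ell_i}+d_{\ell_i}e_ie_i^\top\big).$$
Then $\mathcal G_0=\mathcal M$, and $\mathcal G:=\mathcal G_n$ is the damped resolvent of the centered data. For $t\ge1$ set
$$H_t=(L_{t-1}+g_{\ell_t}S_{\ell_t})^{-1},$$
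which depends only on $\xi_1,\dots,\xi_{t-1}$. All these matrices are complex symmetric. At step $t$, the symbols $S,g,d$ without an index refer to the class $\ell_t$.

Define the deterministic weights
$$W_t=\eta I+D+\sum_{i>t}\rho_{\ell_i}S_{\ell_i},\qquad\omega_{t,\ell}=p(\eta+s_\ell)+(n-t)\rho_\ell,$$
$$\psi_t=(n-t+p\eta)^{-1/2},\qquad\kappa=\min_\ell p(\eta+s_\ell)\rho_\ell.$$

### A.2 Basic tools

The Ward identity is $\operatorname{Im}K=K^*(-\operatorname{Im}K^{-1})K$. For $K\in\{\mathcal G_{t-1},H_t,\mathcal G_t\}$ we have $-\operatorname{Im}K^{-1}\ge W_t$, and hence
$$K^*W_tK\le\operatorname{Im}K,\qquad\|W_t^{1/2}KW_t^{1/2}\|\le1,\qquad\|K\|\le1/\eta.\tag{4}$$

If $K$ and $v$ depend only on $\xi_1,\dots,\xi_{t-1}$, conditioning in Definition 2.2 gives
$$\xi_t^\top K\xi_t-\operatorname{tr}SK\prec\|\Pi K\Pi\|_F/p,\qquad v^\top\xi_t\prec\|v\|/\sqrt p.\tag{5}$$
The second bound is the case $K=vv^*$.

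For martingale differences $\mathsf m_t$, adapted variables $y_t\ge0$ and $r\ge2$, we use the inequalities [Bur73]
$$\Big\|\max_T\Big|\sum_{t\le T}\mathsf m_t\Big|\Big\|_{L^r}\le C_r\Big\|\Big(\sum_t|\mathsf m_t|^2\Big)^{1/2}\Big\|_{L^r},\tag{6}$$
$$\Big\|\sum_ty_t\Big\|_{L^r}\le C_r\Big\|\sum_t\mathbb E_{t-1}y_t\Big\|_{L^r}+C_r\big\|\max_ty_t\big\|_{L^r}.\tag{7}$$
The variables to which we apply them have $L^r$ norms at most $C_rp^C$. For such variables, a bound $\prec b$ with deterministic $b\ge p^{-C}$ is equivalent to all $L^r$ norms being at most $p^{o(1)}b$. Thus (6) and (7) also transfer $\prec$ bounds.

**Lemma A.1.** *If $s_0$ is small enough, then $c\le|g_\ell|\le C$. Consequently, by (3), $c\eta\le\rho_\ell\le C$ and $\operatorname{Im}d_\ell\le C\rho_\ell$.*

*Proof.* Let $F_{j\ell}=\|S_j^{1/2}MS_\ell^{1/2}\|_F^2=F_{\ell j}$. The Ward identity and (3) give
$$n_j\rho_jF_{j\ell}\le\operatorname{Im}d_\ell\le\rho_\ell/|g_\ell|^2.$$
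Multiplying by the same inequality with $j$ and $\ell$ exchanged yields $F_{j\ell}\le C/(p|g_j||g_\ell|)$. Since $|d_\ell|^2\le pF_{\ell\ell}$, we obtain $|\zeta g_\ell|=|1+g_\ell d_\ell|\le C$.

For the lower bound let $\mu=1+\|M\|_F/\sqrt p$, so that $1/|g_\ell|=|\zeta+d_\ell|\le C\mu$. Put $b_\ell=n_\ell g_\ell/p+\mathrm is_\ell$ and $N=\sum_\ell b_\ell\Sigma_\ell$. Then $\zeta^2M=-\zeta I_p+N+NMN$ and $\|\Sigma_jM\Sigma_\ell\|_F\le Cp\sqrt{F_{j\ell}}$. Therefore
$$\mu\le C+C\Big(\sum_\ell|b_\ell||g_\ell|^{-1/2}\Big)^2\le C+Cs_0^2\mu,$$
and $\mu\le C$ for small $s_0$. ∎

After time $t$, each class has at least $c(n-t)-C$ hidden members. Together with $\|S_\ell\|\le C/p$ and Lemma A.1, this gives
$$c\,\omega_{t,\ell}S_\ell\le W_t\le CI.\tag{8}$$
Using $\rho_\ell\le C$ and comparing sums with integrals, we also have
$$\frac1p+\frac{\rho_\ell}{\omega_{t,\ell}}\le C\psi_t^2,\qquad\sum_t\psi_t^2\le C\log p,\qquad\sum_t\omega_{t,\ell}^{-2}\le\frac C\kappa.\tag{9}$$

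To describe one step of the interpolation, put
$$w_t=e_t-H_t\xi_t,\qquad\theta_t=\operatorname{tr}SH_t-d,\qquad\chi_t=\xi_t^\top H_t\xi_t-\operatorname{tr}SH_t,$$
$$\Delta_t=\theta_t+\chi_t,\qquad\gamma_t=-\frac1{\zeta+\xi_t^\top H_t\xi_t}.$$
Then $1/\gamma_t=1/g-\Delta_t$, that is, $\gamma_t=g+g\gamma_t\Delta_t$.

**Lemma A.2.** *We have*
$$\mathcal G_t-\mathcal G_{t-1}=\gamma_tw_tw_t^\top-g\,\mathbb E_{t-1}w_tw_t^\top-g^2H_tS\mathcal G_{t-1}SH_t.\tag{10}$$
*For a deterministic symmetric $B$, let $\alpha_t=\mathbb E_{t-1}w_t^\top Bw_t$ and $\nu_t=w_t^\top Bw_t-\alpha_t$. Then*
$$\operatorname{tr}B(\mathcal G_t-\mathcal G_{t-1})=g^2\theta_t\alpha_t+\mathsf m_t+\mathsf r_t,\tag{11}$$
*where $\mathsf m_t=g\nu_t+g^2\chi_t\alpha_t$ is a martingale difference and*
$$\mathsf r_t=g^2\gamma_t\Delta_t^2\alpha_t+g\gamma_t\Delta_t\nu_t-g^2\operatorname{tr}(BH_tS\mathcal G_{t-1}SH_t).$$

*Proof.* The matrices $L_t$ and $H_t^{-1}$ differ only in the row and column of $e_t$, and $H_te_t=ge_t$. The Schur complement formula gives $\mathcal G_t=H_t-ge_te_t^\top+\gamma_tw_tw_t^\top$. The resolvent identity gives $\mathcal G_{t-1}=H_t+gH_tSH_t+g^2H_tS\mathcal G_{t-1}SH_t$. Since $\mathbb E_{t-1}w_tw_t^\top=e_te_t^\top+H_tSH_t$, this proves (10). Substituting $\gamma_t-g=g\gamma_t\Delta_t=g^2\Delta_t+g^2\gamma_t\Delta_t^2$ gives (11). ∎

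The bound (5) involves the unweighted Frobenius norm, whereas (8) only controls directions in which the data vary. The next lemma connects the two, and allows singular covariances.

**Lemma A.3.** *There is a random variable $\Lambda\prec1$ such that, for all $t$ and all $v\in\mathbb C^{p+n}$,*
$$\|\Pi H_tv\|^2\le\Lambda\Big(\|v\|^2+p\sum_\ell\|S_\ell^{1/2}H_tv\|^2\Big).$$

*Proof.* Let $\Sigma=\sum_\ell\Sigma_\ell$, $N=(\Sigma+p^{-1/2}I_p)^{-1/2}$ and $\Xi=[\xi_1,\dots,\xi_n]$. Since $\operatorname{tr}S_\ell N^2\le1$ and $\|N^2\|_F\le p$, (5) gives $\|N\xi_i\|^2\prec1$. Also $\sum_i\mathbb EN\xi_i\xi_i^\top N\le CI$.

The matrix Chernoff bound [Tro12] states that independent $p\times p$ matrices $0\le Z_i\le bI$ with $\|\sum_i\mathbb EZ_i\|\le\mu$ satisfy $\mathbb P(\|\sum_iZ_i\|\ge x)\le p(e\mu/x)^{x/b}$ for $x\ge\mu$. Apply it to $N\xi_i\xi_i^\top N\,\mathbf 1\{\|N\xi_i\|^2\le p^a\}$ with $x=p^{2a}$, for any $a>0$. This shows that $\Lambda_0:=1+\|N\Xi\|^2\prec1$. Moreover,
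$$\|\Xi^\top y\|\le\Lambda_0^{1/2}\big(\|\Sigma^{1/2}y\|+p^{-1/4}\|y\|\big),\qquad\|\Xi\|\le C\Lambda_0^{1/2}.$$

Now let $y=\Pi H_tv$. Eliminating the coordinates $e_i$, $i<t$, from $H_t^{-1}(H_tv)=v$ gives
$$\zeta y=-\Pi v-\Big(\mathrm iD+\sum_{i>t}g_{\ell_i}S_{\ell_i}\Big)y+\frac1\zeta\sum_{i<t}\xi_i(\xi_i^\top y-e_i^\top v).$$
Hence $\|y\|\le C\Lambda_0(\|v\|+\|\Sigma^{1/2}y\|+p^{-1/4}\|y\|)$. With high probability $C\Lambda_0p^{-1/4}\le1/2$, and the claim holds with $\Lambda$ a constant multiple of $\Lambda_0^2$. Otherwise take $\Lambda=\eta^{-2}$. ∎

### A.3 Main body of the proof

#### Step 1: traces along the interpolation

**Proposition A.4.** *Suppose that $p\eta\ge p^\varepsilon$ and $\kappa\ge p^\varepsilon$. Uniformly in $0\le T\le n$ and in deterministic real $B$ with $0\le B\le W_T$,*
$$\operatorname{tr}B(\mathcal G_T-\mathcal M)\prec1.$$
*Moreover, $\Delta_t\prec\psi_t+1/\omega_{t,\ell_t}$, and $\max_t|\gamma_t|\le C$ with high probability.*

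*Proof.* Let $\sigma$ be the first $t$ at which $|\operatorname{tr}S_\ell(\mathcal G_t-\mathcal M)|>p^{\varepsilon/2}/\omega_{t,\ell}$ for some $\ell$, with $\sigma=\infty$ if there is none. The event $\{t\le\sigma\}$ depends only on $\xi_1,\dots,\xi_{t-1}$. All estimates at step $t$ are made on this event.

*A priori bounds.* Since $\omega_{t,\ell}\rho_\ell\ge\kappa\ge p^\varepsilon$, we have $\operatorname{Im}\operatorname{tr}S_\ell\mathcal G_{t-1}\le C\rho_\ell$. The identity
$$H_t-\mathcal G_{t-1}=-g\mathcal G_{t-1}S\mathcal G_{t-1}+g^2\mathcal G_{t-1}SH_tS\mathcal G_{t-1},$$
together with (4) and (8), gives
$$|\operatorname{tr}S_\ell(H_t-\mathcal G_{t-1})|\le C\|S_\ell^{1/2}\mathcal G_{t-1}S^{1/2}\|_F^2\le C/\omega_{t,\ell}.\tag{12}$$
Consequently, using (9) for the sum,
$$\|W_t^{1/2}H_tS_\ell^{1/2}\|_F^2\le\operatorname{Im}\operatorname{tr}S_\ell H_t\le C\rho_\ell,\qquad|\theta_t|\le\frac{Cp^{\varepsilon/2}}{\omega_{t,\ell_t}},\qquad\sum_{t\le\sigma\wedge n}|\theta_t|^2\le C.\tag{13}$$

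Let $Y_t=\mathbb E_{t-1}w_tw_t^*=e_te_t^\top+H_tSH_t^*$. For $t\le T$ we have $B\le W_t$. Since $B$ is real and positive semidefinite, $|w^\top Bw|\le w^*Bw$. Thus, by (4),
$$|\alpha_t|\le\operatorname{tr}BY_t\le\operatorname{tr}W_tY_t\le\eta+\operatorname{Im}d+|\theta_t|\le C.\tag{14}$$

*Fluctuations.* We claim that
$$\chi_t\prec\psi_t,\qquad\nu_t\prec\psi_t.\tag{15}$$
By (8), (9), (13) and the symmetry of $H_t$,
$$\|S_j^{1/2}H_tS_\ell^{1/2}\|_F^2\le C\min\Big(\frac{\rho_\ell}{\omega_{t,j}},\frac{\rho_j}{\omega_{t,\ell}}\Big)\le C\sqrt{\frac{\rho_j\rho_\ell}{\omega_{t,j}\,\omega_{t,\ell}}}\le C\psi_t^2.$$
Apply Lemma A.3 to the columns of $\Pi$, transpose, and apply it to the columns of $S_\ell^{1/2}$. This gives
$$p^{-2}\|\Pi H_t\Pi\|_F^2\prec p^{-1}+\sum_{j,\ell}\|S_j^{1/2}H_tS_\ell^{1/2}\|_F^2\le C\psi_t^2.$$
By (5), $\chi_t\prec\psi_t$.

Next,
$$\nu_t=-2\xi_t^\top H_tBe_t+\big(\xi_t^\top H_tBH_t\xi_t-\operatorname{tr}SH_tBH_t\big).$$
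We have $\|H_tB^{1/2}\|^2\le1/\eta$ by (4), and $\|B^{1/2}e_t\|^2\le e_t^\top W_te_t=\eta$. So the first term is $O_\prec(p^{-1/2})$.

For the second term, put $N=\Pi H_tW_t^{1/2}$ and $N_\ell=S_\ell^{1/2}H_tW_t^{1/2}$. Hölder's inequality for Schatten norms gives $\|\Pi H_tBH_t\Pi\|_F\le\|N^*N\|_F$. Lemma A.3 gives $N^*N\le\Lambda(W_t+p\sum_\ell N_\ell^*N_\ell)$. Finally, $\|N_\ell\|^2\le C/\omega_{t,\ell}$ by (4) and (8), and $\|N_\ell\|_F^2\le C\rho_\ell$ by (13). Therefore
$$p^{-1}\|\Pi H_tBH_t\Pi\|_F\prec p^{-1/2}+\sum_\ell\|N_\ell\|\,\|N_\ell\|_F\le C\psi_t,$$
which proves (15).

In particular $\Delta_t\prec p^{-\varepsilon/2}$, so $|\gamma_t|\le C$ with high probability. The last term of $\mathsf r_t$ is bounded by
$$C\|B^{1/2}H_tS^{1/2}\|_F^2\,\|S^{1/2}\mathcal G_{t-1}S^{1/2}\|\le C\psi_t^2.$$
Hence $\mathsf r_t\prec|\theta_t|^2+\psi_t^2$ and $\mathsf m_t\prec\psi_t$. Sum (11), apply (6) to $\mathbf 1\{t\le\sigma\}\mathsf m_t$, and use (9), (13) and (14). On $\{T\le\sigma\}$ we obtain
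$$|\operatorname{tr}B(\mathcal G_T-\mathcal M)|\le\operatorname{tr}B\mathcal P_T+O_\prec(1),\qquad\mathcal P_T:=\sum_{t\le T}|g_{\ell_t}|^2|\theta_t|\,Y_t\ge0.\tag{16}$$
The matrix $\mathcal P_T$ does not depend on $B$.

*The almost conserved quantity.* Let $V_t=\operatorname{tr}W_t\mathcal P_t$. Use (16) at time $t-1$ with $B=c\,\omega_{t,\ell_t}S$, which is allowed by (8). Together with (12), it gives
$$|\theta_t|\le\operatorname{tr}S\mathcal P_{t-1}+O_\prec(1/\omega_{t,\ell_t}).$$
Since $W_{t-1}-W_t=\rho_{\ell_t}S$, it follows from (14), (3) and (9) that
$$\begin{aligned}V_t-V_{t-1}&=|g|^2|\theta_t|\operatorname{tr}W_tY_t-\rho_{\ell_t}\operatorname{tr}S\mathcal P_{t-1}\\&\le\rho_{\ell_t}\big(|\theta_t|-\operatorname{tr}S\mathcal P_{t-1}\big)+|g|^2|\theta_t|^2\\&\le O_\prec(\psi_t^2)+C|\theta_t|^2.\end{aligned}$$
As $V_0=0$, summation gives $V_T\prec1$ on $\{T\le\sigma\}$. Since $\operatorname{tr}B\mathcal P_T\le V_T$, (16) proves the trace bound on that event.

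Taking $B=c\,\omega_{T,\ell}S_\ell$ shows that $\mathbb P(\sigma=T)=O(p^{-b})$ for every $b$, uniformly in $T$. Thus $\sigma=\infty$ with high probability, and the restriction to $\{T\le\sigma\}$ can be dropped. The bound on $\Delta_t$ follows from the trace bound, (12) and (15). ∎

#### Step 2: part (i) for centered data

We choose the damping so that Proposition A.4 applies, and then remove it. Fix $0<\varepsilon'<\varepsilon$. Since $\rho_\ell(s)\ge cp^{\varepsilon-1}$, the continuous map $s\mapsto(p^{\varepsilon'-1}/\rho_\ell(s))_\ell$ sends $[0,s_0]^k$ into itself for large $p$. By Brouwer's theorem there is a deterministic $s$ with $ps_\ell\rho_\ell=p^{\varepsilon'}$ for all $\ell$. For this $s$ we have $\kappa\ge p^{\varepsilon'}$.

For $x\in[0,1]$, let $\mathcal G^x$ and $\mathcal M^x$ be the matrices with damping $xD$. Then
$$\operatorname{Im}\operatorname{tr}D\mathcal M^1=\sum_\ell ps_\ell\operatorname{Im}d_\ell\le Cp^{\varepsilon'}.$$
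Since $W_n=\eta I+D$, Proposition A.4 gives, for real $0\le B\le I$,
$$\operatorname{tr}B(\mathcal G^1-\mathcal M^1)\prec1/\eta,\qquad\operatorname{Im}\operatorname{tr}D\mathcal G^1\prec p^{\varepsilon'}.\tag{17}$$

Let $K^x$ denote either $\mathcal G^x$ or $\mathcal M^x$, let $f(x)=\operatorname{Im}\operatorname{tr}DK^x$, and write a dot for $\partial_x$. We claim that for each $x$ there is a matrix $\mathcal P\ge0$ such that
$$|\operatorname{tr}B\dot K^x|\le\operatorname{tr}B\mathcal P\ \text{ for all real }B\ge0,\qquad\operatorname{tr}(\eta I+xD)\mathcal P\le f(x).\tag{18}$$
For $\mathcal G^x$ we have $\dot{\mathcal G}^x=\mathrm i\mathcal G^xD\mathcal G^x$, and $\mathcal P=\mathcal G^xD(\mathcal G^x)^*$ works by the Ward identity.

For $\mathcal M^x$, with all quantities evaluated at damping $xD$, we have $\dot M=M(\mathrm iD+\sum_\ell n_\ell\dot g_\ell S_\ell)M$ and $\dot g_\ell=g_\ell^2\dot d_\ell$. The first inequality in (18) therefore holds with
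$$\mathcal P=MDM^*+\sum_i|\dot g_{\ell_i}|\,(MS_{\ell_i}M^*+e_ie_i^\top).$$
By the Ward identity and (3),
$$\operatorname{tr}\Big(\eta I+xD+\sum_\ell n_\ell\rho_\ell S_\ell\Big)\mathcal P=f+\sum_\ell n_\ell|\dot g_\ell|(\operatorname{Im}d_\ell+\eta)=f+\sum_\ell n_\ell\rho_\ell|\dot d_\ell|.$$
Since $|\dot d_\ell|\le\operatorname{tr}S_\ell\mathcal P$, the second inequality follows.

As $\|D\|\le1$, (18) implies $|\dot f|\le f/(x+\eta)$. Thus $(x+\eta)f(x)$ is nondecreasing. For real $0\le B\le I$, (18) now gives
$$|\operatorname{tr}B(K^1-K^0)|\le\frac1\eta\int_0^1f(x)\,dx\le\frac{C\log p}\eta f(1)\prec\frac{p^{\varepsilon'}}\eta.$$
Combine this with (17). Since $\varepsilon'$ is arbitrarily small, $\operatorname{tr}B(\mathcal G^0-\mathcal M^0)\prec1/\eta$. For general $B$, only $(B+B^\top)/2$ contributes, and it is a combination of four real positive semidefinite matrices of norm at most $\|B\|$.

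#### Step 3: part (ii) for centered data

From now on $D=0$, so $\kappa=p\eta\rho$. Assume that $\kappa\ge p^\varepsilon$, and put $\omega_t=p\eta+(n-t)\rho=\min_\ell\omega_{t,\ell}$.

The matrix $\operatorname{Im}\mathcal M$ is real and positive definite. By polarization, it suffices to prove $u^\top(\mathcal G-\mathcal M)u\prec\kappa^{-1/2}$ for real $u$ with $u^\top\operatorname{Im}\mathcal M\,u=1$. Write $u_t=e_t^\top u$, so that $\sum_tu_t^2\le1/\rho$. We list each class by decreasing $|u_t|$. With this order,
$$u_t^2\le C/(p\rho)\qquad\text{for }t>n/2.\tag{19}$$

Let $\sigma$ now be the first $t$ with $|u^\top(\mathcal G_t-\mathcal M)u|>1$. On $\{t\le\sigma\}$, (4) gives $\|W_t^{1/2}\mathcal G_{t-1}u\|^2\le2$. Since $H_t=\mathcal G_{t-1}-gH_tS\mathcal G_{t-1}$, (4) and (8) give $\|W_t^{1/2}H_tu\|\le C$. Thus $a_t=\mathbf 1\{t\le\sigma\}\,\xi_t^\top H_tu$ satisfies
$$\mathbb E_{t-1}a_t=0,\qquad\mathbb E_{t-1}|a_t|^2\le C/\omega_t,\qquad|a_t|^2\prec1/(p\eta).$$
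On $\{t\le\sigma\}$, (10) becomes
$$u^\top(\mathcal G_t-\mathcal G_{t-1})u=g\big(-2u_ta_t+a_t^2-\mathbb E_{t-1}a_t^2\big)+g\gamma_t\Delta_t(u_t-a_t)^2+O(\omega_t^{-2}).\tag{20}$$
The last terms sum to $O(1/\kappa)$ by (9).

By (7), $\sum_t|a_t|^2\prec\sum_t1/\omega_t\prec1/\rho$. The first terms of (20) are martingale differences, and their squared moduli sum to at most
$$C\max_t|a_t|^2\sum_t(u_t^2+|a_t|^2)+C\sum_t\omega_t^{-2}\prec1/\kappa.$$
By (6), their partial sums are $O_\prec(\kappa^{-1/2})$.

For the middle terms, Proposition A.4 gives $\gamma_t\Delta_t\prec\psi_t+1/\omega_t$. We have $\psi_t\le Cp^{-1/2}$ for $t\le n/2$, and $\sum_t\psi_t\le C\sqrt p$. Together with (19) and $\eta\le C\rho$, this yields
$$\sum_t\Big(\psi_t+\frac1{\omega_t}\Big)u_t^2\le\frac C{\rho\sqrt p}+\frac1\kappa\le\frac C{\sqrt\kappa}.$$
By (7) again,
$$\sum_t\Big(\psi_t+\frac1{\omega_t}\Big)|a_t|^2\prec\frac1\kappa+\frac1{p\eta}+\int_0^\infty\frac{dx}{\sqrt x\,(p\eta+x\rho)}\le\frac C{\sqrt\kappa}.$$
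Hence $\max_{T\le\sigma\wedge n}|u^\top(\mathcal G_T-\mathcal M)u|\prec\kappa^{-1/2}$. It follows that $\sigma=\infty$ with high probability, which proves the claim.

#### Step 4: restoring the means

Let $\mathcal A=\begin{pmatrix}0&A\\A^\top&0\end{pmatrix}$. Then $\mathcal R=(\mathcal G^{-1}+\mathcal A)^{-1}$ and $\bar{\mathcal R}=(\mathcal M^{-1}+\mathcal A)^{-1}$. Both $\mathcal R-\mathcal G$ and $\bar{\mathcal R}-\mathcal M$ have rank at most $2k$ and norm at most $2/\eta$. Part (i) therefore follows from Step 2.

For (ii), write $\mathcal A=U\Gamma U^\top$, where $\Gamma$ is real, symmetric and invertible. Here the columns of $U$ are a real basis of the range of $\mathcal A$, chosen so that $U^\top(\operatorname{Im}\mathcal M)U=I$. Put
$$\mathcal E=\mathcal G-\mathcal M,\qquad\mathcal T=\mathcal M^{-1}\bar{\mathcal R}=(I+\mathcal A\mathcal M)^{-1},\qquad\Omega=(\Gamma^{-1}+U^\top\mathcal GU)^{-1}.$$
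The resolvent identity gives
$$\mathcal R-\bar{\mathcal R}=\mathcal T^\top\mathcal E(I+\mathcal A\mathcal G)^{-1},\qquad(I+\mathcal A\mathcal G)^{-1}=\mathcal T-(I+\mathcal A\mathcal G)^{-1}\mathcal A\mathcal E\mathcal T.$$
Also $(I+\mathcal A\mathcal G)^{-1}\mathcal A=U\Omega U^\top$. These identities and the Ward identity yield
$$\mathcal R-\bar{\mathcal R}=\mathcal T^\top\big(\mathcal E-\mathcal EU\Omega U^\top\mathcal E\big)\mathcal T,\qquad\mathcal T^*(\operatorname{Im}\mathcal M)\mathcal T=\operatorname{Im}\bar{\mathcal R}.\tag{21}$$

By Step 3, $\|U^\top\mathcal EU\|\le1/2$ with high probability. On this event $\operatorname{Im}\Omega^{-1}\ge I/2$, so $\|\Omega\|\le2$ whatever $\Gamma$ is. Apply Step 3 to the deterministic vectors $\mathcal T\bar u$, $\mathcal Tv$ and the columns of $U$. Since $\operatorname{Im}\bar{\mathcal R}$ is real, (21) gives
$$u^*(\mathcal R-\bar{\mathcal R})v\prec(\kappa^{-1/2}+\kappa^{-1})\sqrt{(u^*\operatorname{Im}\bar{\mathcal R}\,u)(v^*\operatorname{Im}\bar{\mathcal R}\,v)}.$$
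This proves (ii).

#### Step 5: part (iii)

Let $\eta\ge\tau$. Then $\|\mathcal G_t\|$, $\|H_t\|$, $|g_\ell|$, $|\gamma_t|$ and $|\theta_t|$ are bounded deterministically, with no condition on the class sizes. Set
$$\Phi_T=\sup_{\|B\|_F\le1}\|\operatorname{tr}B(\mathcal G_T-\mathcal M)\|_{L^r}.$$
Take $B$ symmetric with $\|B\|_F\le1$, and put $b_t=\|Be_t\|+p^{-1/2}$. Then $\sum_tb_t^2\le C$ and $|\alpha_t|\le Cb_t$. Conditionally on the past, the $L^{2r}$ norms of $\chi_t$ and $\nu_t$ are at most $C_rp^{-1/2}$ and $C_rb_tp^{-1/2}$, respectively. The last term of $\mathsf r_t$ is $O(p^{-3/2})$. Consequently, in (11),
$$\|\mathsf m_t\|_{L^r}\le C_rb_tp^{-1/2},\qquad\|g^2\theta_t\alpha_t+\mathsf r_t\|_{L^r}\le C_rb_t\big(\|\theta_t\|_{L^r}+1/p\big).$$
Since $\|S\|_F\le Cp^{-1/2}$ and $\operatorname{tr}S(H_t-\mathcal G_{t-1})=O(1/p)$, we have $\|\theta_t\|_{L^r}\le Cp^{-1/2}\Phi_{t-1}+C/p$. By (6) and Cauchy–Schwarz,
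$$\Phi_T^2\le\frac{C_r}p\Big(1+\sum_{t<T}\Phi_t^2\Big).$$
The discrete Gronwall lemma gives $\Phi_n\le C_rp^{-1/2}$. This is (iii) for centered data.

To restore the means, note that $\|\mathcal M^{-1}\|\le C$, so $\operatorname{Im}\mathcal M\ge cI$ by the Ward identity. Hence $\|U\|\le C$, and $\|\mathcal T\|\le C$ by (21). With $B'=\mathcal TB\mathcal T^\top$,
$$\operatorname{tr}B(\mathcal R-\bar{\mathcal R})=\operatorname{tr}B'\mathcal E-\operatorname{tr}\big(\Omega\,U^\top\mathcal EB'\mathcal EU\big).$$
The first term has $L^r$ norm $O(p^{-1/2})$. The singular values of $B'$ sum to $O(\sqrt p)$, and each bilinear form of $\mathcal E$ in deterministic unit vectors has $L^{2r}$ norm $O(p^{-1/2})$. Expanding $B'$ in singular vectors shows that each entry of $U^\top\mathcal EB'\mathcal EU$ has $L^r$ norm $O(p^{-1/2})$.

Finally, the centered case shows that $\|U^\top\mathcal EU\|\le1/2$, and thus $\|\Omega\|\le2$, with high probability. On the complementary event we use the deterministic bound $|\operatorname{tr}B(\mathcal R-\bar{\mathcal R})|\le C\sqrt p$. This proves the moment bound. The bound on $\mathbb ER-\bar R$ follows by duality, with $\zeta=\mathrm i\sqrt z$. ∎

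## B Proofs of Corollaries 3.3 and 4.1

The function $\bar{\mathcal R}$ is holomorphic, has positive imaginary part, and satisfies $-\zeta\bar{\mathcal R}\to I$ as $\zeta\to\mathrm i\infty$. It is therefore the Stieltjes transform of a positive matrix-valued measure of total mass $I$. Uniqueness in (1) gives $g_\ell(-\bar\zeta)=-\overline{g_\ell(\zeta)}$, so the lower right block of this measure is even. Its image under $x\mapsto x^2$ is $\bar P$.

*Proof of Corollary 3.3.* The covariances are comparable, so (3) and Lemma A.1 give $\rho_\ell\le C\rho$ for all $\ell$. By the Ward identity, $\operatorname{Im}\bar{\mathcal R}\le C\rho I$ wherever $\|M\|\le C$. Fix $0<\varepsilon'<\varepsilon$. If $p\eta\rho\ge p^{\varepsilon'}$, Theorem 3.2(ii) gives the result.

Otherwise, by continuity and $\rho\ge c\eta$, there is $\zeta_*=E+\mathrm i\eta_*$ with $\eta<\eta_*=o(1)$ and $p\eta_*\rho(\zeta_*)=p^{\varepsilon'}$. If $f$ is the Stieltjes transform of a positive measure, then $|f'(E+\mathrm iy)|\le\operatorname{Im}f(E+\mathrm iy)/y$, and $y\operatorname{Im}f(E+\mathrm iy)$ is nondecreasing. Hence
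$$|f(\zeta)-f(\zeta_*)|\le\frac{\eta_*}\eta\operatorname{Im}f(\zeta_*).\tag{22}$$
For $f=g_\ell$ the right side is $O(p^{\varepsilon'}/(p\eta))=o(1)$, so $\|M(\zeta_*)\|\le C$. Now apply Theorem 3.2(ii) at $\zeta_*$, and apply (22) to $u^*\mathcal Ru$ and $u^*\bar{\mathcal R}u$. This gives
$$u^*(\mathcal R-\bar{\mathcal R})(\zeta)\,u\prec\frac{\eta_*}\eta\rho(\zeta_*)=\frac{p^{\varepsilon'}}{p\eta}.$$
Since $\varepsilon'$ is arbitrarily small, polarization finishes the proof. ∎

*Proof of Corollary 4.1.* Let $J$ have endpoints $a^2$ and $b^2$, with $0<a\le b$. Let $\mathcal C$ be the polygonal path through $a+\mathrm i\eta_0$, $a+\mathrm i$, $b+\mathrm i$, $b+\mathrm i\eta_0$. For a finite positive measure $\mu$ with Stieltjes transform $f$, Pleijel's inversion formula gives
$$\mu([a,b])=\frac1\pi\operatorname{Im}\int_{\mathcal C}f(\zeta)\,d\zeta+O\big(\eta_0|f(a+\mathrm i\eta_0)|+\eta_0|f(b+\mathrm i\eta_0)|\big).\tag{23}$$
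To verify it, integrate $1/(x-\zeta)$ and use $\arctan y=\frac\pi2\operatorname{sgn}y-\frac y{1+y^2}+O\big(\frac1{1+y^2}\big)$. Atoms at the endpoints are absorbed in the error. Both resolvents have derivatives of norm at most $\eta^{-2}$, so a polynomial grid makes the bounds below simultaneous along $\mathcal C$.

(a) Apply (23) to the traces of the lower right blocks of $\mathcal R$ and $\bar{\mathcal R}$, with $\eta_0=p^{-1+\varepsilon}$. By Theorem 3.2(i), the two integrals differ by $O_\prec(1)$. By Lemma A.1 and the rank bound in Step 4, the deterministic trace is $O(p)$. The random trace is then $O_\prec(p)$, so the endpoint terms are $O_\prec(p^\varepsilon)$. Since $\varepsilon$ is arbitrary, (a) follows.

(b) Regard $u$ as a vector in the second summand. The lower right block of $\bar{\mathcal R}$ is $(\operatorname{diag}(1/g_{\ell_i})-A^\top MA)^{-1}$. Since $\operatorname{Im}M\ge0$, its norm is at most $\max_\ell|g_\ell|^2/\rho_\ell\le C$. Take $\eta=p^{-1+2\varepsilon}$ and a grid of points $E\in[a,b]$ with spacing at most $\eta$. Theorem 3.2(ii) gives $\operatorname{Im}u^\top\mathcal R(E+\mathrm i\eta)u\prec1$ on the grid. If $v$ has eigenvalue $\lambda$ and $|\sqrt\lambda-E|\le\eta$, the spectral theorem gives
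$$|u^\top v|^2\le4\eta\operatorname{Im}u^\top\mathcal R(E+\mathrm i\eta)u\prec p^{-1+2\varepsilon}.$$
Since $\varepsilon$ is arbitrary, (b) follows.

(c) Apply (23) to $u^\top\mathcal Ru$ and $u^\top\bar{\mathcal R}u$, with $\eta_0=p^{-1/2+\varepsilon}$. Along $\mathcal C$, the hypothesis gives $|u^\top\bar{\mathcal R}u|\le C$ and $\operatorname{Im}u^\top\bar{\mathcal R}u\le C\eta$. Since $p\eta\rho\ge cp\eta^2$, Theorem 3.2(ii) bounds the difference of the integrands by $O_\prec(p^{-1/2})$. The endpoint terms are $O_\prec(p^{-1/2+\varepsilon})$, and $\varepsilon$ is arbitrary. ∎
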